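# A short convergence proof for a local Jacobian smoothing method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the local convergence theorem for the Jacobian smoothing method of Arenas, Martínez and Pérez, at a solution whose C-subdifferential contains only nonsingular matrices. The published statement allows any sequence of smoothing parameters tending to zero, and we show that it is false in this form. We prove local convergence for every such sequence with sufficiently small terms. For small parameters, we obtain the stated linear rate and, when the Jacobian is locally Lipschitz, the $q$-quadratic rate, under conditions that tie the parameter to the current iterate. These conditions are also necessary, up to constants, and they hold when the parameter is at most the fourth power of the residual. The proof rests on one elementary inequality and uses no semismoothness theory.

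**Keywords:** nonlinear complementarity problem; complementarity function; Jacobian smoothing; $q$-quadratic convergence.

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0.$$

Kanzow and Kleinmichel [1] introduced the functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4),$$

which vanish exactly when $a\ge0$, $b\ge0$ and $ab=0$. They turn the NCP into the nonsmooth system

$$\Phi_\lambda(x)=\big(\varphi_\lambda(x_i,F_i(x))\big)_{i=1}^n=0. \tag{1}$$

For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, Clarke's generalized gradient $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. Equivalently [2, Section 2.1 and Theorem 2.5.1], it is the set of vectors $\xi$ such that

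$$\xi^Th\le\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}{t}\qquad\text{for all }h\in\mathbb R^n. \tag{2}$$

The *C-subdifferential* $\partial_C\Phi_\lambda(x)$ consists of the matrices whose $i$-th row belongs to the generalized gradient of the $i$-th component of $\Phi_\lambda$, for every $i$.

Jacobian smoothing methods take the matrix of the Newton equation from a smooth approximation and keep the original right-hand side. They are due to Chen, Qi and Sun [3], and Kanzow and Pieper [4] applied them to (1) with $\lambda=2$. Arenas, Martínez and Pérez [5] treated every $\lambda\in(0,4)$ by means of

$$\varphi_{\lambda\mu}(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b,\qquad\mu>0.$$

With $\Phi_{\lambda\mu}$ formed from $\varphi_{\lambda\mu}$ as in (1), their iteration is

$$x_{k+1}=x_k-\Phi'_{\lambda\mu_k}(x_k)^{-1}\Phi_\lambda(x_k),\qquad \mu_k\to0. \tag{3}$$

A globalized version appears in [6].

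The main result of [5], Lemma 3.5 there, concerns a solution $x_*$ at which all matrices of $\partial_C\Phi_\lambda(x_*)$ are nonsingular. Given $r\in(0,1)$, it asserts that (3), started near $x_*$, is well defined, converges to $x_*$, and satisfies

$$\|x_{k+1}-x_*\|\le r\,\|x_k-x_*\|. \tag{4}$$

When $F'$ is locally Lipschitz, it also asserts that

$$\|x_{k+1}-x_*\|\le c\,\|x_k-x_*\|^2. \tag{5}$$

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

**This statement needs a hypothesis on $\mu_k$ that is missing in [5].** For a sequence of positive parameters fixed in advance, both rate claims already fail for $F(x)=x$ (Example 4.1). The error enters through [5, Lemma 2.7], which at two equal arguments would give $\nabla\varphi_{\lambda\mu}=\nabla\varphi_\lambda$. We prove all the conclusions above with the same assumptions on $F$, $x_*$ and $\lambda$, and we add conditions only on $\mu_k$. One is an upper bound, which cannot be omitted in general. The others are used only for (4) and (5), and we show that these rates imply them, up to constants.

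The standard proof for methods of this type [3, 4], whose framework is still in use [7], treats them as perturbations of the semismooth Newton method [8]. For (1), it requires:

- the strong semismoothness of $\varphi_\lambda$, and a composition theorem that carries it over to $\Phi_\lambda$ [1, 9];
- the upper semicontinuity of the subdifferential and a perturbation lemma, to bound the inverses;
- the Jacobian consistency property, which relates $\Phi'_{\lambda\mu}(x)$ to $\partial_C\Phi_\lambda(x)$.

We replace these ingredients with one observation. The derivative of $\varphi_{\lambda\mu}$ at any point is a linear function lying below $\varphi_\lambda$, and the inequality $2st\le s^2+t^2$ bounds the gap. This bound yields both the error estimate and the nonsingularity. The proof of the main theorem takes nothing from nonsmooth analysis except (2).

Several related ideas are known. Positive homogeneity is the usual reason why the Newton remainder of such functions vanishes at the origin (see [9]). Measuring the smoothing by $\sqrt\mu$, on the same scale as the variables, follows Qi, Sun and Zhou [10] and Qi and Sun [11]; the latter work with estimates of the form (8) below. Our necessary and sufficient condition is of the type introduced by Dennis and Moré [12]. Our contribution is the direct derivation from a single inequality, together with the correction of the statement.

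Section 2 proves the inequality. Section 3 contains the convergence theorem and explicit rules for choosing $\mu_k$. Section 4 uses three test problems to show why restrictions on $\mu_k$ are needed, and Section 5 closes with some remarks.

## 2. Linear minorants of a family of complementarity functions

Fix $\lambda\in(0,4)$. As in [5], consider the positive definite matrix

$$K=\begin{pmatrix}1&\lambda/2-1\\ \lambda/2-1&1\end{pmatrix},$$

and put $\|z\|_K=\sqrt{z^TKz}$. Then $\varphi_\lambda(a,b)=\|(a,b)\|_K-a-b$.

**Definition 2.1.** For $z\in\mathbb R^2$ and $\mu\ge0$, let $G=\sqrt{\|z\|_K^2+(4-\lambda)\mu}$, and define the linear function

$$\ell_{z,\mu}(y)=\frac{z^TKy}{G}-y_1-y_2,\qquad y\in\mathbb R^2,$$

where the fraction is read as $0$ if $z=0$.

For $\mu>0$, this is the derivative of $\varphi_{\lambda\mu}$ at $z$. For $\mu=0$ and $z\ne0$, it is the derivative of $\varphi_\lambda$ at $z$.

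**Lemma 2.2.** *We have $\ell_{z,\mu}\le\varphi_\lambda$ on $\mathbb R^2$, and both coefficients of $\ell_{z,\mu}$ lie in $[-2,0]$. If $z\neq0$, then for all $y\in\mathbb R^2$,*

$$\varphi_\lambda(y)-\ell_{z,\mu}(y)\le\frac{\|y-z\|_K^2}{2\|z\|_K}+\sqrt\mu. \tag{6}$$

*Proof.* The Cauchy–Schwarz inequality and $\|z\|_K\le G$ give $\ell_{z,\mu}\le\varphi_\lambda$. Evaluating this at $(\pm1,0)$ and $(0,\pm1)$ bounds the coefficients. For $z\ne0$, the inequality $2G\|y\|_K\le G^2+\|y\|_K^2$ gives

$$\varphi_\lambda(y)-\ell_{z,\mu}(y)=\frac{2G\|y\|_K-2z^TKy}{2G}\le\frac{\|y-z\|_K^2}{2G}+\frac{(4-\lambda)\mu}{2G}.$$

Now use $G\ge\|z\|_K$ in the first term, and $(4-\lambda)\mu\le G\sqrt{(4-\lambda)\mu}\le 2G\sqrt\mu$ in the second. □

## 3. Algorithm and convergence theory

Write $z_i(x)=(x_i,F_i(x))$. For $\mu\ge0$, define the matrix $J_\mu(x)$ by

$$\big(J_\mu(x)h\big)_i=\ell_{z_i(x),\mu}\big(h_i,\nabla F_i(x)^Th\big),\qquad h\in\mathbb R^n. \tag{7}$$

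The chain rule gives $J_\mu(x)=\Phi'_{\lambda\mu}(x)$ for $\mu>0$. The following algorithm is therefore (3), with the value $\mu_k=0$ also allowed.

**Algorithm 3.1.** Start from $x_0\in\mathbb R^n$. For $k=0,1,\dots$, choose $\mu_k\ge0$ and set

$$x_{k+1}=x_k-J_{\mu_k}(x_k)^{-1}\Phi_\lambda(x_k).$$

We use the hypotheses of [5].

**H1.** The point $x_*$ solves (1).

**H2.** $F'$ is Lipschitz continuous near $x_*$.

**H3.** Every matrix in $\partial_C\Phi_\lambda(x_*)$ is nonsingular.

With $e=x-x_*$, the Taylor remainder

$$R(x)=F(x)-F(x_*)-F'(x)e=\int_0^1\big(F'(x_*+te)-F'(x)\big)e\,dt$$

is $o(\|e\|)$ as $x\to x_*$, and it is $O(\|e\|^2)$ under H2.

**Lemma 3.2.** *Assume* H1 *and* H3. *There are positive constants $\epsilon$, $\beta$ and $C$ such that, for $\|x-x_*\|\le\epsilon$ and $0\le\mu\le\epsilon$, the matrix $J_\mu(x)$ is nonsingular, $\|J_\mu(x)^{-1}\|\le\beta$, and*

$$\|\Phi_\lambda(x)-J_\mu(x)(x-x_*)\|\le\rho(x)+\sqrt\mu, \tag{8}$$

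*where $\rho(x)=2\|R(x)\|+C\|x-x_*\|^2$.*

*Proof.* Put $z_i=z_i(x)$, $z_i^*=z_i(x_*)$ and $\ell_i=\ell_{z_i,\mu}$, and let $\gamma_i=\varphi_\lambda-\ell_i$ be the gap. There is a constant $C$ such that, for $x$ near $x_*$ and all $\mu\ge0$,

$$0\le\gamma_i(z_i)\le\sqrt\mu,\qquad 0\le\gamma_i(z_i^*)\le C\|e\|^2+\sqrt\mu. \tag{9}$$

Indeed, $\gamma_i\ge0$ and $\gamma_i(0)=0$, so only the upper bounds at nonzero arguments need proof. The first is (6) with $y=z=z_i$. The second is (6) with $y=z_i^*\ne0$ and $z=z_i$, because near $x_*$ we have $\|z_i\|_K\ge\frac12\|z_i^*\|_K$ and $\|z_i-z_i^*\|_K=O(\|e\|)$.

By the definition of $R$, we have $(e_i,\nabla F_i(x)^Te)=z_i-z_i^*-(0,R_i(x))$. Since $\ell_i$ is linear and $\varphi_\lambda(z_i^*)=0$, it follows that

$$\big(\Phi_\lambda(x)-J_\mu(x)e\big)_i=\gamma_i(z_i)-\gamma_i(z_i^*)+\ell_i(0,R_i(x)).$$

Both gaps lie in $[0,\,C\|e\|^2+\sqrt\mu\,]$, and the last term has absolute value at most $2\|R(x)\|$. This proves (8).

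Suppose that no $\epsilon$ and $\beta$ give the claim about the inverse. Then there are $x^j\to x_*$, $\mu^j\to0$ and unit vectors $h^j$ with $J_{\mu^j}(x^j)h^j\to0$. The corresponding linear functions $\ell_i^j$ have bounded coefficients. Hence, along a subsequence, $h^j\to h\neq0$ and $\ell_i^j\to\ell_i^*$ for each $i$.

In the limit $\ell_i^*\le\varphi_\lambda$, with equality at $z_i^*$ by (9). Thus the differentiable function $\psi_i(x)=\ell_i^*(z_i(x))$ lies below the $i$-th component of $\Phi_\lambda$ and equals it at $x_*$. Taking $y=x=x_*$ in (2) shows that $\nabla\psi_i(x_*)$ belongs to the generalized gradient of that component. The matrix $H$ with rows $\nabla\psi_i(x_*)^T$ therefore belongs to $\partial_C\Phi_\lambda(x_*)$. But $J_{\mu^j}(x^j)\to H$ by (7), so $Hh=0$, contrary to H3. □

To measure the effect of the smoothing at step $k$, put

$$e_k=x_k-x_*,\qquad D_k=J_{\mu_k}(x_k)-J_0(x_k),\qquad \delta_k=\min\big\{\sqrt{\mu_k},\ \|D_ke_k\|\big\}.$$

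**Theorem 3.3.** *Assume* H1 *and* H3, *and let $r\in(0,1)$. There are positive constants $\epsilon_0$, $\bar\mu$ and $\tau$ such that, if $\|x_0-x_*\|<\epsilon_0$ and $\mu_k\le\bar\mu$ for all $k$, then Algorithm 3.1 is well defined and has the following properties.*

*(a) If $\mu_k\to0$, then $x_k\to x_*$.*

*(b) The linear estimate* (4) *holds at every step with $\delta_k\le\tau\|e_k\|$. Conversely,* (4) *implies this bound on $\delta_k$ up to a factor independent of $r$.*

*(c) Under* H2, *the quadratic estimate* (5) *holds for some $c$ and all $k$ if and only if $\delta_k\le\kappa\|e_k\|^2$ for some $\kappa$ and all $k$. For a given $\kappa$, the constant $c$ can be chosen independently of $x_0$ and $\{\mu_k\}$.*

*Proof.* Take $\epsilon$, $\beta$ and $\rho$ from Lemma 3.2, and let $\tau=r/(2\beta)$. Choose $\epsilon_0\le\epsilon$ so that $\rho(x)\le\tau\|x-x_*\|$ whenever $\|x-x_*\|<\epsilon_0$. Choose $\bar\mu\le\epsilon$ so that $\beta\sqrt{\bar\mu}\le\epsilon_0/2$.

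If $\|e_k\|<\epsilon_0$, then $x_{k+1}$ is defined, and

$$J_{\mu_k}(x_k)e_{k+1}=J_{\mu_k}(x_k)e_k-\Phi_\lambda(x_k)=D_ke_k+\big(J_0(x_k)e_k-\Phi_\lambda(x_k)\big). \tag{10}$$

Apply (8) with $\mu=\mu_k$ to the middle expression, and with $\mu=0$ to the last one. The smaller of the two bounds gives

$$\|e_{k+1}\|\le\beta\big(\rho(x_k)+\delta_k\big)\le\frac r2\,\|e_k\|+\beta\delta_k. \tag{11}$$

Since $\beta\delta_k\le\epsilon_0/2$, we get $\|e_{k+1}\|<\epsilon_0$. By induction, the whole sequence is well defined and satisfies (11).

If $\mu_k\to0$, then (11) gives $\limsup\|e_k\|\le\frac r2\limsup\|e_k\|<\infty$, which proves (a). If $\delta_k\le\tau\|e_k\|$, then (11) gives (4). Under H2, we have $\rho(x)\le C_1\|x-x_*\|^2$ on the ball for some $C_1$, so $\delta_k\le\kappa\|e_k\|^2$ gives (5) with $c=\beta(C_1+\kappa)$.

For the converses, Lemma 2.2 gives $\|J_\mu(x)\|\le2+2\|F'(x)\|\le M$ on the ball of radius $\epsilon$, for some $M$. Then (10), and (8) with $\mu=0$, yield

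$$\delta_k\le\|D_ke_k\|\le M\|e_{k+1}\|+\rho(x_k).$$

Thus (4) implies $\delta_k\le(2\beta M+1)\,\tau\|e_k\|$. Under H2, (5) implies $\delta_k\le(Mc+C_1)\|e_k\|^2$. □

The conditions on $\delta_k$ can be enforced without knowing $x_*$. Rule R2 below is the type of condition imposed in [3, 4] when the parameter is updated.

**Corollary 3.4.** *Assume* H1 *and* H3, *and fix $r\in(0,1)$ and $\sigma>0$. Suppose that one of the following rules is used at every step.*

**R1.** $\mu_k\le\sigma\|\Phi_\lambda(x_k)\|^4$.

**R2.** $\mu_k\le\sigma\|\Phi_\lambda(x_k)\|$ *and* $\operatorname{dist}\big(J_{\mu_k}(x_k),\partial_C\Phi_\lambda(x_k)\big)\le\sigma\|\Phi_\lambda(x_k)\|$.

**R3.** $\mu_k\le\sigma\|\Phi_\lambda(x_k)\|$, *provided that $z_i(x_*)\ne0$ for all $i$.*

*Then, for all $x_0$ close enough to $x_*$, the sequence is well defined, converges to $x_*$ and satisfies* (4). *Under* H2, *it also satisfies* (5), *with $c$ independent of $x_0$.*

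*Proof.* Near $x_*$ we have $\|\Phi_\lambda(x_k)\|=O(\|e_k\|)$, so each rule gives $\mu_k=O(\|e_k\|)$. We claim that each also gives $\delta_k=O(\|e_k\|^2)$, uniformly for $x_k$ near $x_*$.

For R1, use $\delta_k\le\sqrt{\mu_k}$.

For R2, the $i$-th row of $D_k$ vanishes if $z_i(x_k)=0$. Otherwise the $i$-th component of $\Phi_\lambda$ is continuously differentiable near $x_k$, and every matrix in $\partial_C\Phi_\lambda(x_k)$ has the same $i$-th row as $J_0(x_k)$. Hence $\|D_k\|$ is at most the distance in R2, which is $O(\|e_k\|)$.

For R3, the points $z=z_i(x_k)$ stay away from $0$, and

$$0\le 1-\frac{\|z\|_K}{G}=\frac{(4-\lambda)\mu_k}{G\,(G+\|z\|_K)}\le\frac{2\mu_k}{\|z\|_K^2}.$$

By Definition 2.1 and (7), $\|D_k\|=O(\mu_k)=O(\|e_k\|)$. This proves the claim.

Consequently, $\mu_k\le\bar\mu$ and $\delta_k\le\tau\|e_k\|$ whenever $x_k$ lies in a small enough ball around $x_*$. Then (11) gives (4), so $x_{k+1}$ lies in the same ball. The conclusions follow by induction and Theorem 3.3(c). □

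## 4. Test problems

The following problems satisfy H1–H3, and all computations are exact.

**Example 4.1** (*parameters fixed in advance do not give the rates*). Let $n=1$, $F(x)=x$ and $x_*=0$. Then $\Phi_\lambda(x)=\sqrt\lambda\,|x|-2x$, and $\partial_C\Phi_\lambda(0)=[-2-\sqrt\lambda,\,-2+\sqrt\lambda\,]$ does not contain $0$. For $x_k>0$ and $\mu_k>0$, iteration (3) reads

$$x_{k+1}=\frac{\sqrt\lambda\,(1-\theta_k)}{2-\sqrt\lambda\,\theta_k}\,x_k>0,\qquad \theta_k=\frac{\sqrt\lambda\,x_k}{\sqrt{\lambda x_k^2+(4-\lambda)\mu_k}}. \tag{12}$$

Fix any $\mu_0>0$ and let $x_0\downarrow0$. Then $x_1/x_0\to\sqrt\lambda/2$. So there is no neighborhood of $x_*$ on which (4) holds with $r<\sqrt\lambda/2$, and none on which (5) holds with a fixed $c$.

The failure can persist in the limit. Take $\mu_k=\mu_0q^k$ with $0<q<1$, as in the experiments of [5], and any $x_0>0$. If $x_{k+1}/x_k\to0$, then $x_k^2/\mu_k\to0$ by the ratio test, so $\theta_k\to0$. Then (12) gives $x_{k+1}/x_k\to\sqrt\lambda/2$, a contradiction. The convergence is therefore not even $q$-superlinear.

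**Example 4.2** (*the exponent in* R1). Let $n=2$ and $F(x)=x$, so that (12) applies to each coordinate. Fix $p\in(2,4)$, and take $x_0=(s,t)$ with $s=\big((2-\sqrt\lambda)t\big)^{p/2}$ and $t>0$ so small that $s\le t$. Choose $\mu_0=\|\Phi_\lambda(x_0)\|^p=s^2$. By (12), the first coordinate of the next iterate is $\sqrt\lambda\,s/(2+\sqrt\lambda)$. Hence $\|x_1\|/\|x_0\|^2\to\infty$ as $t\downarrow0$. The exponent $4$ in R1 thus cannot be lowered if (5) is to hold with one constant near $x_*$.

**Example 4.3** (*the bound $\mu_k\le\bar\mu$*). Let $n=1$, $\lambda=2$, $F(x)=(1-x)/2$ and $x_*=1$. Then

$$J_\mu(x_*)=(1+2\mu)^{-1/2}-\tfrac12.$$

Here $\partial_C\Phi_\lambda(x_*)=\{1/2\}$, so H3 holds, but $J_{3/2}(x_*)=0$. Without a bound on $\mu$, no neighborhood of $x_*$ guarantees a nonsingular matrix.

## 5. Concluding remarks

Under H1 and H3, the local theory of the method follows from the gap bound (6). Evaluated at the iterate and at the solution, it controls the Newton remainder. In the limit, it places the smoothed Jacobians in $\partial_C\Phi_\lambda(x_*)$, which gives their nonsingularity.

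The statement of [5] for arbitrary $\mu_k\to0$ is false, so we have proved it with conditions on the parameters. Small parameters tending to zero suffice for local convergence. Choosing $\mu_k=\|\Phi_\lambda(x_k)\|^4$ recovers the linear estimate and, under H2, the quadratic one, with no strict complementarity assumption.
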